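\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\fav}{\mathrm{top}}

\title{Acceptability with Slack and Distortion of Ranking Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study elections in a metric space where each voter accepts the candidates
within some radius, and a deterministic rule, which sees only rankings, tries to
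elect a widely accepted candidate. Pierczy\'nski and Skowron showed that with $m$
candidates every such rule can lose a fraction $\frac{m-1}{m}$ of the electorate
relative to the optimum, even in Euclidean space with equal radii. We ask how
much of this lower bound survives if the winner may exceed each radius by a
factor of $1+\eps$. For Euclidean instances with equal radii, it survives up to
$\eps=(\frac{\pi}{2}+o(1))/\ln m$ and no further. For fixed $\eps>0$, every rule
loses a fraction at least $1-41e^{-\pi/(2\eps)}$ on some such instance. Our main
theorem shows that the last bound cannot be raised to $1$. For each
$\eps\in(0,1]$ we construct a rule that loses at most $1-e^{-O(1/\eps^4)}$ on
every Euclidean instance, whatever the dimension, the number of candidates and
the radii. Ranked Pairs and the Schulze rule, which are optimal without slack,
have no such guarantee. In general metric spaces no rule has one when $\eps<2$.
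\end{abstract}

\section{Introduction}

We consider single-winner elections in the spatial model. Voters and candidates
are points of a metric space, and each voter ranks the candidates from the
nearest to the farthest. Each voter also has an \emph{acceptability radius}, and
accepts the candidates that lie within it. A voting rule sees the rankings, but
neither the points nor the radii.

Pierczy\'nski and Skowron~\cite{PS19} proposed to judge such a rule by its
\emph{acceptability-based distortion} (ab-distortion). This is the worst-case
difference between the fraction of voters who accept the best candidate and the
fraction who accept the winner. They proved that with $m$ candidates every
deterministic rule has ab-distortion at least $\frac{m-1}{m}$, and that several
rules, among them Ranked Pairs and the Schulze rule, match this bound. Their hard
instances are Euclidean and give all voters the same radius. So when there are
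many candidates, rankings seem to guarantee almost nothing about acceptability.

This conclusion treats a voter who misses the winner narrowly like one who is
very far from it. In the hard instances of~\cite{PS19} nearly all misses are
narrow: if the radii grow by a factor of $1+\eps$, then the fraction of voters
who reject the winner falls to at most $1/(\eps m)$. We ask whether the lower
bound can be made robust to such a change. We let the winner count every voter
who is within $1+\eps$ times her radius, while the best candidate is still
evaluated with the original radii. We call $\eps$ the \emph{slack}, and the
resulting measure the \emph{$\eps$-distortion}.

In the first part of the paper we determine how much slack the bound
$\frac{m-1}{m}$ tolerates when the radii are equal. In general metric spaces it
tolerates every $\eps<2$, while for $\eps\ge2$ the optimal $\eps$-distortion
drops to $\frac12$. In Euclidean space the threshold is
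$(\frac{\pi}{2}+o(1))/\ln m$, and we prove this in both directions. The
construction also shows that, for fixed $\eps>0$ and unrestricted dimension and
number of candidates, every deterministic rule has Euclidean $\eps$-distortion
at least $1-41e^{-\pi/(2\eps)}$.

In the second part we ask whether more elaborate profiles could raise the last
bound to $1$. For Ranked Pairs and the Schulze rule they can. Our main result is
that in general they cannot. For each $\eps\in(0,1]$ we define a deterministic
ranking-based rule, the \emph{Panel rule}, with the following property.
\begin{quote}
In every Euclidean instance and for every candidate $o$, a fraction
$e^{-O(1/\eps^4)}$ of the voters are at most $1+\eps$ times as far from the
winner as from $o$.
\end{quote}
The fraction depends neither on the dimension nor on the numbers of voters and
candidates. The rule examines majority votes inside all small panels of voters.
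Its analysis has two ingredients: a random panel has a small but
dimension-independent chance of voting almost like a single voter, and a
potential argument shows that the verdicts of such panels cannot form a cycle.

Thus, in Euclidean space, the gap between the optimal $\eps$-distortion and $1$
is positive for every $\eps>0$, and is exponentially small in a power of
$1/\eps$. We do not determine this power; our bounds place it between $1$ and
$4$. Table~\ref{tab:summary} collects the results.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Rule} & \textbf{Euclidean spaces} & \textbf{All metric spaces}\\
\midrule
Every deterministic rule & $\ge\max\{\frac12,\,1-41e^{-\pi/(2\eps)}\}$
  & $1$ for $\eps<2$\\
 & & $\ge\frac12$ for $\eps\ge2$\\
\midrule
Ranked Pairs, Schulze & $1$ & $1$\\
\midrule
Plurality Veto ($\eps\ge2$) & $\frac12$ & $\frac12$\\
\midrule
Panel rule ($\eps\le1$) & $\le 1-e^{-O(1/\eps^4)}$ & $1$\\
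\bottomrule
\end{tabular}
\caption{The $\eps$-distortion for fixed $\eps>0$ and equal radii, with no
restriction on the dimension or on the number of candidates. The bound for the
Panel rule also holds for unequal radii.}
\label{tab:summary}
\end{table}

\section{Preliminaries}

We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner
product.

\subsection{The Metric Model}

An \emph{instance} $I$ consists of a set $N$ of $n$ voters, a set $C$ of $m$
candidates, a pseudo-metric $d$ on $N\cup C$, and a radius $r_i\ge0$ for each
voter $i$. As in~\cite{PS19}, every voter must have at least one candidate within
her radius. The instance is \emph{globally consistent} if all radii are equal. It
is \emph{Euclidean} if the voters and candidates are points of a Euclidean space,
of any finite dimension, and $d$ is the Euclidean distance.

\subsection{Preferences and Voting Rules}

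A \emph{profile} assigns to each voter $i$ a strict linear order $\succ_i$ on
$C$. We write $a\succeq_i b$ if $a\succ_i b$ or $a=b$. A profile is
\emph{consistent} with an instance if $d(i,a)<d(i,b)$ implies $a\succ_i b$. A
\emph{rule} maps each profile to one candidate. Thus all rules in this paper are
deterministic and ranking-based.

We use three known rules. The \emph{support} of a pair $(a,b)$ is the number of
voters $i$ with $a\succ_i b$. Our results do not depend on how ties are broken.

\paragraph{Ranked Pairs}
Process the pairs in order of decreasing support, and add each pair as an arc
unless it closes a cycle. A source of the resulting graph wins.

\paragraph{The Schulze Rule}
Consider paths whose arcs have support above $n/2$. The strength of a path is the
smallest support on it, and $p[a,b]$ is the largest strength of a path from $a$
to $b$, or $0$ if there is none. A candidate $w$ with $p[w,c]\ge p[c,w]$ for all
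$c\ne w$ wins.

\paragraph{Plurality Veto~\cite{KK22}}
Each candidate starts with one point for each voter who ranks it first. One after
another, the voters remove a point from their least preferred candidate among
those that still have points. The candidate that loses the last point wins.

\subsection{Measuring Acceptability with Slack}

For $\eps\ge0$ let $A_\eps(c)=\{i\in N: d(i,c)\le(1+\eps)r_i\}$. The \emph{loss}
of a candidate $w$ in an instance is
\[
  \max_{o\in C}\frac{|A_0(o)|-|A_\eps(w)|}{n}.
\]
The \emph{$\eps$-distortion} of a rule on a class of instances is the supremum of
the loss of its winner, over all instances in the class and all profiles
consistent with them. For $\eps=0$ this is the ab-distortion of~\cite{PS19}.

\section{Lower Bounds for All Rules}

We begin with Euclidean space, where the lower bound of~\cite{PS19} can be made
to withstand a slack of order $1/\ln m$.

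\begin{theorem}\label{thm:lower}
Let $m\ge2$ and $0\le\eps\le\frac{\pi}{2(\ln m+3)}$. Every rule has
$\eps$-distortion at least $\frac{m-1}{m}$ on globally consistent Euclidean
instances with $m$ candidates. Consequently, for every $\eps>0$, every rule has
$\eps$-distortion at least $1-41e^{-\pi/(2\eps)}$ on the class of all globally
consistent Euclidean instances.
\end{theorem}

The profile is the Condorcet cycle, as in~\cite{PS19}. In place of a regular
simplex we use points given by a known factorization of the triangular sign
matrix~\cite{Mat93,FSSS03}. Up to lower-order terms, no other profile or
embedding tolerates more slack.

\begin{theorem}\label{thm:sharp}
For every $\alpha>\frac{\pi}{2}$ there is $m_0$ such that the following holds for
all $m\ge m_0$ and $\eps\ge\alpha/\ln m$. Some rule has $\eps$-distortion at most
$1-\frac{3}{2m}$ on globally consistent Euclidean instances with $m$ candidates.
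\end{theorem}

For comparison we record what happens in general metric spaces. The proof is a
short adaptation of arguments known from the study of percentile
distortion~\cite{ABEPS18,KK25}.

\begin{proposition}\label{prop:general}
Consider globally consistent instances in arbitrary metric spaces.
\begin{enumerate}
\item If $0\le\eps<2$, then every rule has $\eps$-distortion at least
$\frac{m-1}{m}$ on instances with $m\ge2$ candidates.
\item If $\eps\ge2$, then Plurality Veto has $\eps$-distortion at most $\frac12$.
\item For every $\eps\ge0$, if the number of candidates is unrestricted, then
every rule has $\eps$-distortion at least $\frac12$, even on Euclidean instances.
\end{enumerate}
\end{proposition}

\section{Distortion of Specific Rules in Euclidean Space}

We now fix the slack and let the dimension and the number of candidates be
arbitrary. Theorem~\ref{thm:sharp} is of no help here, since its bound tends to
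$1$ as $m$ grows. The question is whether any rule has $\eps$-distortion below
$1$.

\subsection{Ranked Pairs and the Schulze Rule}

The two rules recommended in~\cite{PS19} do not, however large the slack is.

\begin{proposition}\label{prop:rp}
For every $\eps\ge0$, Ranked Pairs and the Schulze rule have $\eps$-distortion
$1$ on globally consistent Euclidean instances.
\end{proposition}

The hard instance is a long chain of candidates. Each is preferred to its
predecessor by all voters but one, yet the chain slowly drifts away from nearly
the whole electorate. A good rule has to distinguish such small steps from real
improvements, although both may have almost unanimous support.

\subsection{The Panel Rule}

The rule has two parameters, a positive integer $k$ and a number
$\delta\in(0,1)$. A \emph{panel} is a tuple $T\in N^k$; its members are counted
with multiplicity. We write $a\succeq_T b$ if $a\succeq_i b$ holds for at least
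$k/2$ members $i$ of $T$. We say that $b$ \emph{overwhelms} $a$ if at most
$\delta n$ voters of the whole electorate have $a\succ_i b$. Both relations are
reflexive, and for all $a,b$ we have $a\succeq_T b$ or $b\succeq_T a$.

Let $\Reach_T(o)$ be the set of candidates $c$ for which there are $a,b\in C$
such that
\[
  a\succeq_T o,\qquad b\text{ overwhelms }a,\qquad c\succeq_T b .
\]
These are the candidates that can replace $o$ after a vote of the panel, a nearly
unanimous vote of the electorate, and a second vote of the panel.

\begin{definition}
A panel $T$ \emph{endorses $o$ over $w$} if there is no $c\in\Reach_T(o)$ with
$w\succeq_T c$. Candidate $o$ \emph{defeats} $w$ if $o$ overwhelms $w$ and more
than a $k\delta$ fraction of the $n^k$ panels endorse $o$ over $w$.
\end{definition}

An endorsement is ordinal evidence that $o$ is better than $w$ by a wide margin.
The next lemma uses no geometry.

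\begin{lemma}\label{lem:acyclic}
For every profile and all $k$ and $\delta$, the defeat relation has no cycles.
\end{lemma}

Hence some candidate is undefeated. The \emph{Panel rule} for slack
$\eps\in(0,1]$ sets
\[
  k=\left\lceil(1200/\eps)^2\right\rceil,\qquad \delta=4^{-k^2},
\]
and elects the lexicographically first undefeated candidate. We can now state our
main result.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1]$, and let $w$ be the winner of the Panel rule for slack $\eps$
on a profile consistent with a Euclidean instance. For every candidate $o$, more
than $\delta n$ voters $i$ satisfy
\[
  d(i,w)\le(1+\eps)\,d(i,o).
\]
In particular, the rule has $\eps$-distortion at most
$1-\delta=1-e^{-O(1/\eps^4)}$ on Euclidean instances with arbitrary radii.
\end{theorem}

For fixed $\eps$ the rule runs in polynomial time. Its parameters are far too
large for practical use, and we have not tried to optimize the constants. Its
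purpose is to show that no construction can raise the second bound of
Theorem~\ref{thm:lower} to $1$. The guarantee extends to some other common issue
spaces, including those with the Manhattan distance.

\begin{corollary}\label{cor:lp}
Let $1\le p\le2$ and $\eps\in(0,1]$. The Panel rule for slack $\eps/3$ has
$\eps$-distortion at most $1-e^{-O(1/\eps^4)}$ on instances with the $\ell_p$
distance, in any dimension and with arbitrary radii.
\end{corollary}

\section{Related Work}

Distortion was introduced by Procaccia and Rosenschein~\cite{PR06}, and its
metric version by Anshelevich et al.~\cite{ABEPS18}. The optimal deterministic
metric distortion is $3$~\cite{GHS20,KK22}. The ab-distortion is due to
Pierczy\'nski and Skowron~\cite{PS19}, whose paper is the closest to ours. Later
work on approvals in metric spaces, by Anshelevich et al.~\cite{AFJV25} and by
Frank and Peters~\cite{FP26}, concerns the total distance. We know of no earlier
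study of ab-distortion with slack.

Percentile distortion~\cite{ABEPS18,KK25,KKKM26} also compares balls around the
winner and around the optimum. There the winner's ball must hold the same number
of voters as the optimum's, and for deterministic rules in general metrics this
requires a factor of $5$ at every fixed percentile in $[\frac12,1)$~\cite{KK25}.
We fix the factor, possibly close to $1$, and count the voters who are lost.

Theorem~\ref{thm:main} can be read as a stability result for supermajority
voting. When all points of a compact convex set in $\R^q$ are available, a
theorem of Greenberg~\cite{Gre79} gives a point against which no rival gathers
more than a fraction $\frac{q}{q+1}$ of the voters. A multiplicative advantage
for the winner appears in the $\beta$-plurality points of Aronov et
al.~\cite{ABGH20}, for which Filtser and Filtser~\cite{FF20} proved
dimension-free bounds. In those works the winner is a point chosen with knowledge
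of the voters' positions. Ours is one of the given candidates, and must be good
for all Euclidean instances consistent with the rankings at once.

Several of our tools are known. The factorization behind Theorem~\ref{thm:lower}
comes from the work of Mathias~\cite{Mat93} and of Forster et al.~\cite{FSSS03}.
The latter found the optimal margin, about $\pi/(2\ln m)$, for realizing
half-intervals by half-spaces; Lemma~\ref{lem:ladder} is a counterpart for balls
of equal radius. Goel et al.~\cite{GKM17} and Kempe~\cite{Kem20} used long chains
of majorities against Ranked Pairs and the Schulze rule, and
Proposition~\ref{prop:rp} follows their idea. Lemma~\ref{lem:yolk} is a form of
McKelvey's bound on majority moves in terms of the yolk~\cite{McK86}. The
reweighting in Lemma~\ref{lem:flat} is an energy-increment argument, similar in
spirit to the measure decompositions of Eldan~\cite{Eld20}.

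\section{Conclusion}

We have examined how far the lower bound on ab-distortion can be strengthened
when the winner may slightly exceed the voters' radii. With equal radii, the
bound $\frac{m-1}{m}$ tolerates any slack below $2$ in general metric spaces, and
slack $(\frac{\pi}{2}+o(1))/\ln m$ in Euclidean space. With any fixed positive
slack, rankings suffice for a Euclidean guarantee that is independent of the
dimension and of the number of candidates, but every such guarantee is
exponentially small in $1/\eps$.

Two questions remain open. The first is to close the gap between
$e^{-O(1/\eps^4)}$ and $e^{-\Omega(1/\eps)}$. The second is whether a single
rule, which is not given $\eps$, can have Euclidean $\eps$-distortion below $1$
for all $\eps>0$.

\appendix
\section{Deferred Proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $m$ voters, and let voter $i$ have the ranking
\begin{equation}\label{eq:cycle}
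  c_i\succ\dots\succ c_m\succ c_1\succ\dots\succ c_{i-1}.
\end{equation}
This profile is unchanged by a simultaneous cyclic renaming of the voters and the
candidates, so we may assume that the rule elects $c_1$. We construct an instance
in which $d(i,c_j)=r$ for $j\ge i$ and $d(i,c_j)=r'>(1+\eps)r$ for $j<i$, and we
give every voter the radius $r$. The profile is consistent with such an instance.
All voters accept $c_m$, and $A_\eps(c_1)=\{1\}$, so the loss of $c_1$ is
$\frac{m-1}{m}$.

For $t=1,\dots,m$ put
\[
  \theta_t=\frac{(2t-1)\pi}{m},\qquad
  \gamma=\frac1m\sum_{t=1}^m\frac{1}{\sin(\theta_t/2)},\qquad
  \lambda_t=\frac{1}{\gamma m\sin(\theta_t/2)} .
\]
Then $\gamma>1$, and the numbers $\lambda_t$ are positive and sum to $1$. Place
voter $i$ and candidate $c_j$ at the following unit vectors of $\R^{2m}$:
\begin{align*}
  x_i&=\Big(\sqrt{\lambda_t}\cos(i\theta_t),\ \sqrt{\lambda_t}\sin(i\theta_t)\Big)_{t=1}^m,\\
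  y_j&=\Big(\sqrt{\lambda_t}\sin\big((j+\tfrac12)\theta_t\big),\
        -\sqrt{\lambda_t}\cos\big((j+\tfrac12)\theta_t\big)\Big)_{t=1}^m .
\end{align*}
With $g=j-i$ we get
\[
  \ip{x_i}{y_j}=\frac{1}{\gamma m}\sum_{t=1}^m
  \frac{\sin\big((g+\frac12)\theta_t\big)}{\sin(\theta_t/2)} .
\]
For $0\le g<m$ the summand equals $1+2\sum_{h=1}^{g}\cos(h\theta_t)$. Summing a
geometric series shows that $\sum_t\cos(h\theta_t)=0$ for $0<h<m$, so
$\ip{x_i}{y_j}=1/\gamma$. Replacing $g$ by $-g-1$ changes the sign of each
summand, so $\ip{x_i}{y_j}=-1/\gamma$ for $-m<g<0$. The two distances are
therefore $r=\sqrt{2-2/\gamma}$ and $r'=\sqrt{2+2/\gamma}$, and
\[
  \frac{r'}{r}=\frac{\gamma+1}{\sqrt{\gamma^2-1}}>1+\frac1\gamma .
\]

It remains to show that $1/\gamma\ge\eps$. On $[0,\frac\pi2]$ we have
$\sin x\ge x-x^3/6\ge x(\pi-x)/\pi$. By symmetry,
$\frac{1}{\sin x}\le\frac1x+\frac1{\pi-x}$ on $(0,\pi)$. Since
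$\pi-\theta_t/2=\theta_{m+1-t}/2$, this gives
\[
  \gamma\le\frac4\pi\sum_{t=1}^m\frac{1}{2t-1}
  \le\frac4\pi\Big(1+\frac12\ln(2m-1)\Big)<\frac2\pi(\ln m+3),
\]
which proves the first statement.

For the second statement let $m=\lfloor e^{\pi/(2\eps)-3}\rfloor$, and note that
$2e^3<41$. If $m\ge2$, then the first statement applies, and
$1/m\le2e^3e^{-\pi/(2\eps)}$. If $m<2$, then the claimed bound is negative and
holds trivially. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

We use Hilbert's inequality in the following form~\cite{HLP52}: for all real
$a_1,\dots,a_p$ and $b_1,\dots,b_p$,
\begin{equation}\label{eq:hilbert}
  \Big|\sum_{i\ne j}\frac{a_ib_j}{i-j}\Big|
  \le\pi\Big(\sum_ia_i^2\Big)^{1/2}\Big(\sum_ib_i^2\Big)^{1/2}
  \le\frac\pi2\sum_i(a_i^2+b_i^2).
\end{equation}

\begin{lemma}\label{lem:ladder}
Let $s\ge1$, and let $x_1,\dots,x_\ell,y_1,\dots,y_\ell$ be points of a Euclidean
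space with $\|x_i-y_j\|\le1$ for $j\le i$ and $\|x_i-y_j\|\ge s$ for $j>i$. Then
$s^2\le1+(\pi+o(1))/\ln\ell$, where the $o(1)$ term depends only on $\ell$.
\end{lemma}

\begin{proof}
Let $\ell$ be large and let $B=\lceil\ln\ell\rceil$. Form $B$ consecutive groups
of $h=\lfloor\ell/B\rfloor$ indices each. Let $X_b$ be the mean squared distance
of the points $x_i$ of group $b$ from their centroid, and define $Y_b$ likewise.

The mean of $\|x_i-y_j\|^2$ over $i$ in group $b+1$ and $j$ in group $b$ is at
least $X_{b+1}+Y_b$. Hence $X_{b+1}+Y_b\le1$ for $b<B$. Also $X_1\le1$ and
$Y_B\le1$, because every $x_i$ is within distance $1$ of $y_1$ and every $y_j$ is
within distance $1$ of $x_\ell$. Summing these inequalities, we find a group with
$X_b+Y_b\le1+1/B$. Let $\bar x$ and $\bar y$ be its centroids, and put
$u_i=x_i-\bar x$ and $v_i=y_i-\bar y$. By Markov's inequality, at least $h/(B+2)$
indices of this group satisfy
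\begin{equation}\label{eq:norms}
  \|u_i\|^2+\|v_i\|^2\le1+2/B .
\end{equation}

With $f_i=\|x_i-\bar y\|^2$ and $g_j=\|y_j-\bar x\|^2$ we have
\[
  \|x_i-y_j\|^2=f_i+g_j-\|\bar x-\bar y\|^2-2\ip{u_i}{v_j}.
\]
The path $x_i,y_1,x_\ell,y_j$ shows that $\|x_i-y_j\|\le3$ for all $i,j$, so
$f_i,g_j\in[0,9]$ by convexity. By the pigeonhole principle there are
$p\ge h/(81B^4(B+2))$ indices satisfying~\eqref{eq:norms} on which $f$ and $g$
each vary by at most $1/B^2$. Note that $\ln p=(1-o(1))\ln\ell$. Renumber these
indices as $1,\dots,p$, keeping their order. For $i>j$,
\[
  s^2-1\le\|x_j-y_i\|^2-\|x_i-y_j\|^2
  \le\frac{2}{B^2}+2\big(\ip{u_i}{v_j}-\ip{u_j}{v_i}\big).
\]
Divide by $i-j$, sum over $i>j$, and apply~\eqref{eq:hilbert} in each coordinate:
\[
  \Big(s^2-1-\frac{2}{B^2}\Big)\sum_{i>j}\frac{1}{i-j}
  \le2\sum_{i\ne j}\frac{\ip{u_i}{v_j}}{i-j}
  \le\pi p\Big(1+\frac2B\Big).
\]
Finally, $\sum_{i>j}\frac{1}{i-j}=\sum_{t=1}^{p-1}\frac{p-t}{t}\ge p(\ln p-1)$,
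and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
It suffices to show that every profile with $m$ candidates has a candidate whose
loss is at most $1-\frac{3}{2m}$ in all globally consistent Euclidean instances
consistent with the profile. The rule then elects such a candidate.

Suppose that some profile has none. For each candidate $w$ choose an instance
$I_w$ and a candidate $o(w)$ that witness a larger loss. Let $E(w)$ be the set of
voters outside $A_0(o(w))\setminus A_\eps(w)$, computed in $I_w$. Then
$|E(w)|<\frac{3n}{2m}$, and every voter outside $E(w)$ strictly prefers $o(w)$ to
$w$. The map $o$ has a cycle $c_0,c_1,\dots,c_M=c_0$ with $c_{t+1}=o(c_t)$ and
$M\le m$. Write $E_t=E(c_t)$ for $0\le t<M$.

Rankings are transitive, so each voter lies in at least one $E_t$. Since
$\sum_t|E_t|<\frac{3n}{2}$, more than $n/2$ voters lie in exactly one. These
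voters are spread over more than $m/3$ of the sets. Hence, for some
$\ell\ge m/3-1$, there are indices $1\le t_1<\dots<t_\ell\le M-1$ and voters
$v_1,\dots,v_\ell$ such that $v_i$ lies in $E_{t_i}$ and in no other $E_t$.

Voter $v_i$ prefers $c_{t+1}$ to $c_t$ for all $t\ne t_i$. Thus
$c_{t_j}\succeq_{v_i}c_1$ for $j\le i$, and $c_0\succeq_{v_i}c_{t_j}$ for $j>i$.
Let $r$ be the common radius in $I_{c_0}$. As $v_i\notin E_0$, in this instance
\[
  d(v_i,c_{t_j})\le r\quad\text{for }j\le i,\qquad
  d(v_i,c_{t_j})>(1+\eps)r\quad\text{for }j>i .
\]
The triangle inequality gives $0<d(v_1,c_{t_2})\le3r$, so we may rescale to
$r=1$. Lemma~\ref{lem:ladder} now yields
$2\eps\le(1+\eps)^2-1\le(\pi+o(1))/\ln m$. For large $m$ this contradicts
$\eps\ge\alpha/\ln m$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:general}}

\paragraph{Part 1.}
Use the profile~\eqref{eq:cycle}, and assume again that $c_1$ wins. Set
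$d(i,c_j)=1$ for $j\ge i$ and $d(i,c_j)=3$ for $j<i$. Put distinct voters at
distance $2$ from each other, and do the same for distinct candidates. Every
triangle has a side of length $2$, so this is a metric. With radius $1$ and
$\eps<2$, the loss of $c_1$ is $\frac{m-1}{m}$.

\paragraph{Part 2.}
Let $w$ be the winner, $r$ the common radius, and $\fav(i)$ the first choice of
voter $i$. Each point is given by one voter and removed by one voter. So there is
a permutation $\sigma$ of $N$ such that voter $i$ removes a point from
$\fav(\sigma(i))$. At that moment $w$ still has a point, so
$w\succeq_i\fav(\sigma(i))$. If both $i$ and $\sigma(i)$ belong to $A_0(o)$, then
\[
  d(i,w)\le d(i,o)+d(o,\sigma(i))+d\big(\sigma(i),\fav(\sigma(i))\big)\le3r .
\]
With $a=|A_0(o)|$, there are at least $2a-n$ such voters $i$. Therefore
$a-|A_\eps(w)|\le\min\{a,n-a\}\le n/2$.

\paragraph{Part 3.}
Take two camps, each consisting of $q$ voter--candidate pairs. Every voter ranks
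her own candidate first, then the other candidates of her camp, and then the
candidates of the other camp. Say the winner belongs to the second camp. Let
$e_0,\dots,e_q$ be orthonormal and let $\Lambda>1+\eps$. Put the whole first camp
at $2\Lambda e_0$ and the $i$th pair of the second camp at $\Lambda e_i$. The
profile is consistent with these positions. With radius $1$, the loss of the
winner is $\frac{q-1}{2q}$, which tends to $\frac12$. \qed

\subsection{Proof of Proposition~\ref{prop:rp}}

Let $q\ge3$, let $M>4q^2(1+\eps)^2$ be an integer, and let $e_0,\dots,e_q$ be
orthonormal. Place $q$ \emph{ordinary} voters at $e_1,\dots,e_q$, and two
\emph{special} voters at $(\sqrt M/q)e_0$, so that $n=q+2$. For $j=0,\dots,M$
place candidate $c_j$ at
\[
  \frac{\sqrt j}{q}\,e_0+y_j,\qquad\text{where}\quad
  y_j=\frac{1}{q^2}\sum_{i=1}^q\big((i+j)\bmod q\big)\,e_i .
\]
The number $\beta=\|y_j\|^2$ does not depend on $j$, and $\beta\le1$. For an
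ordinary voter $i$,
\[
  d(i,c_j)^2=1+\beta+\frac{j-2\big((i+j)\bmod q\big)}{q^2}.
\]
So for each $j<M$, all ordinary voters but one strictly prefer $c_{j+1}$ to
$c_j$. The squared distance from a special voter to $c_j$ is
$\beta+(\sqrt M-\sqrt j)^2/q^2$, so both special voters have the ranking
$c_M\succ\dots\succ c_0$. Hence each pair $(c_{j+1},c_j)$ has support $n-1$, and
each pair $(c_j,c_{j'})$ with $j<j'$ has support at most $n-2$.

Ranked Pairs first processes the pairs with support at least $n-1$. They all
point from a higher index to a lower one, so all are added, and $c_M$ is the only
source. For the Schulze rule, $p[c_M,c]\ge n-1>p[c,c_M]$ for every $c\ne c_M$, so
$c_M$ is again the only winner.

Give all voters the radius $2$. The ordinary voters accept $c_0$, and the special
voters accept $c_M$. Every ordinary voter is at distance at least
$\sqrt M/q>2(1+\eps)$ from $c_M$. The loss of $c_M$ is thus at least
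$\frac{q-2}{q+2}$, which tends to $1$. \qed

\subsection{Proof of Lemma~\ref{lem:acyclic}}

Suppose that the defeat relation has a cycle of length $M$. Going around it
repeatedly gives a sequence $c_0,c_1,c_2,\dots$ of period $M$ in which $c_{t+1}$
defeats $c_t$ for every $t$.

Fix a panel $T$. Call step $t$ \emph{contested} if some member $i$ of $T$ has
$c_t\succ_i c_{t+1}$, and \emph{endorsed} if $T$ endorses $c_{t+1}$ over $c_t$.
Let $X_T$ and $Y_T$ be the numbers of contested and of endorsed steps in one
period. We claim that
\begin{equation}\label{eq:count}
  Y_T\le X_T\qquad\text{for every panel }T .
\end{equation}
This implies the lemma. Indeed, choose $T$ uniformly from $N^k$. As $c_{t+1}$
overwhelms $c_t$, step $t$ is contested with probability at most $k\delta$, by
the union bound. It is endorsed with probability greater than $k\delta$. So
$\E Y_T>\E X_T$, contradicting~\eqref{eq:count}.

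To prove~\eqref{eq:count}, call an interval of integers $[p,q]$ a \emph{block} if
$c_s\succeq_T c_p$ for all $s\in[p,q]$. Singletons are blocks. Fix a positive
integer $L$, let $H=(L+1)M$, and let $\Phi(t)$ be the smallest number of blocks
into which $[t,H]$ can be partitioned. Take $0\le t<LM$ and an optimal partition
of $[t+1,H]$, with first block $[t+1,q]$. We make three observations.

\begin{enumerate}
\item Always $\Phi(t)\le\Phi(t+1)+1$, since we can add the block $[t,t]$.

\item If step $t$ is not contested, then $\Phi(t)\le\Phi(t+1)$. Indeed, every
member $i$ with $c_s\succeq_i c_{t+1}$ also has $c_s\succeq_i c_t$, so $[t,q]$ is
a block.

\item If step $t$ is endorsed, then $\Phi(t)\le\Phi(t+1)-1$. To see this, let
$U=\Reach_T(c_{t+1})$. The endorsement implies that $c_t\notin U$ and that
$c\succeq_T c_t$ for all $c\in U$. For $s\in[t+1,q]$ we have $c_s\in U$, as
witnessed by $a=b=c_{t+1}$. Since $c_{t+M}=c_t\notin U$, it follows that
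$q<t+M\le H$, so the partition has a second block $[q+1,q']$. For $s$ in this
block,
\[
  c_q\succeq_T c_{t+1},\qquad c_{q+1}\text{ overwhelms }c_q,\qquad
  c_s\succeq_T c_{q+1},
\]
so again $c_s\in U$. Hence $[t,q']$ is a block, and it replaces the first two
blocks.
\end{enumerate}

In all cases, $\Phi(t)-\Phi(t+1)$ is at most the indicator that step $t$ is
contested minus the indicator that it is endorsed. Summing over $0\le t<LM$ gives
\[
  L(Y_T-X_T)\le\Phi(LM)-\Phi(0)\le(M+1)-1=M .
\]
Since $L$ is arbitrary, \eqref{eq:count} follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We write $x_i$ for the position of voter $i$ and identify candidates with their
positions. Put $\eta=1/\sqrt k$, so that $\eta\le\eps/1200$.

\begin{definition}
A probability distribution $\mu$ on the voters is \emph{$\beta$-flat around} a
point $z$ if $\E_{i\sim\mu}|\ip{x_i-z}{y}|\le\beta$ for every unit vector $y$. A
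panel is $\beta$-flat around $z$ if the uniform distribution on its $k$ members
is.
\end{definition}

The voters of a flat distribution need not be close to $z$. Still, their majority
votes nearly agree with those of a single voter placed at $z$.

\begin{lemma}\label{lem:yolk}
Let $\mu$ be $\beta$-flat around $z$. If the voters $i$ with $d(i,b)\le d(i,a)$
have $\mu$-weight at least $\frac12$, then $\|z-b\|\le\|z-a\|+4\beta$.
\end{lemma}

\begin{proof}
Let $\Delta=\|z-b\|-\|z-a\|$. We may assume that $\Delta>0$, and so $a\ne b$. For
a voter with $d(i,b)\le d(i,a)$, expanding the squared distances gives
\[
  2\ip{x_i-z}{b-a}\ge\|z-b\|^2-\|z-a\|^2
  =\Delta\big(\|z-b\|+\|z-a\|\big)\ge\Delta\|b-a\| .
\]
So for $y=(b-a)/\|b-a\|$ we have $\ip{x_i-z}{y}\ge\Delta/2$ with probability at
least $\frac12$. Hence $\beta\ge\Delta/4$.
\end{proof}

Next we show that any bounded set of voters can be reweighted to become flat, at
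a cost that does not depend on the dimension.

\begin{lemma}\label{lem:flat}
Let $S$ be a nonempty set of voters in the unit ball. There is a distribution
$\nu$ on $S$ that is $2\eta$-flat around its mean and has $\nu(i)\le2^k/|S|$ for
all $i$.
\end{lemma}

\begin{proof}
Start with the uniform distribution on $S$. Suppose that the current distribution
$\nu$, with mean $z$, has $\E_\nu|\ip{x_i-z}{y}|>2\eta$ for some unit vector $y$.
Let $s_i\in\{-1,1\}$ be the sign of $\ip{x_i-z}{y}$, chosen arbitrarily at zero,
and let $\xi_i=(s_i-\E_\nu s)/2$. Then $|\xi_i|\le1$ and $\E_\nu\xi=0$, so
$\nu_\pm(i)=(1\pm\xi_i)\nu(i)$ are two probability distributions. Their means are
$z\pm u$, where $u=\E_\nu[\xi_i(x_i-z)]$, and
\[
  \|u\|\ge\ip{u}{y}=\tfrac12\,\E_\nu|\ip{x_i-z}{y}|>\eta .
\]
For one of the two signs, $\|z\pm u\|^2\ge\|z\|^2+\|u\|^2>\|z\|^2+1/k$. Replace
$\nu$ by the corresponding distribution. The mean always lies in the unit ball,
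so there are fewer than $k$ replacements. Each of them at most doubles every
weight.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $\nu$ be a distribution on voters in the unit ball that is $2\eta$-flat
around its mean $z$. A panel of $k$ independent samples from $\nu$ is
$8\eta$-flat around $z$ with probability at least $\frac12$.
\end{lemma}

\begin{proof}
Let $i_1,\dots,i_k$ be the samples, and let $\sigma_1,\dots,\sigma_k$ be
independent uniform signs. We use two standard facts~\cite[Lemmas 26.2 and
26.9]{SB14}. The symmetrization inequality says that, for a uniformly bounded
family of real functions $f$ on the voters,
\[
  \E\sup_f\Big(\frac1k\sum_jf(i_j)-\E_\nu f\Big)
  \le\frac2k\,\E\sup_f\sum_j\sigma_jf(i_j).
\]
The contraction inequality implies that, for every bounded
$\Theta\subseteq\R^k$,
\[
  \E\sup_{\theta\in\Theta}\sum_j\sigma_j|\theta_j|
  \le\E\sup_{\theta\in\Theta}\sum_j\sigma_j\theta_j .
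\]
Let $Z=\sup_{\|y\|=1}\frac1k\sum_j|\ip{x_{i_j}-z}{y}|$. Applying the two facts in
turn, we obtain
\[
  \E Z\le2\eta+\frac2k\,\E\sup_{\|y\|=1}\sum_j\sigma_j\ip{x_{i_j}-z}{y}
  =2\eta+\frac2k\,\E\Big\|\sum_j\sigma_j(x_{i_j}-z)\Big\| .
\]
The last norm has second moment
$k\,\E_\nu\|x_i-z\|^2\le k\,\E_\nu\|x_i\|^2\le k$. So
$\E Z\le2\eta+2/\sqrt k=4\eta$, and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a candidate $o$ and let $F=\{i:d(i,w)>(1+\eps)d(i,o)\}$. For any radii,
$A_0(o)\setminus A_\eps(w)\subseteq F$. So both statements follow once we show
that $|F|<(1-\delta)n$. Suppose that $|F|\ge(1-\delta)n$. Then $o$ overwhelms
$w$. We will show that $o$ defeats $w$, which is impossible as $w$ is undefeated.

\paragraph{Choosing a scale.}
Let $D=d(o,w)$, which is positive because $F$ is nonempty. For $i\in F$ the
triangle inequality gives $D<2d(i,w)$ and $d(i,w)<D+d(i,w)/(1+\eps)$. Hence
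$D/2<d(i,w)<2D/\eps$. This range is covered by
$\lceil\log_2(4/\eps)\rceil\le4/\eps$ intervals of the form $(R/2,R]$. So for
some $R$, the set $S=\{i\in F:R/2<d(i,w)\le R\}$ has size at least
$\eps n/8\ge\eta n$. We translate and rescale so that $w$ is the origin and
$R=1$. Then $S$ lies in the unit ball.

Let $\nu$ be the distribution on $S$ given by Lemma~\ref{lem:flat}, and let $z$
be its mean. For every voter $i$,
\begin{equation}\label{eq:density}
  \nu(i)\le\frac{2^k\sqrt k}{n}\le\frac{3^k}{n}.
\end{equation}

\paragraph{The point $z$ is closer to $o$ than to $w$.}
By concavity, $1-(1+\eps)^{-2}\ge\frac34\eps$ for $0\le\eps\le1$. So for
$i\in S$,
\[
  \|x_i-w\|^2-\|x_i-o\|^2\ge\big(1-(1+\eps)^{-2}\big)\|x_i-w\|^2
  \ge\frac{3\eps}{16}.
\]
The left-hand side is an affine function of $x_i$, so the same lower bound holds
with $z$ in place of $x_i$. In particular $\|z-o\|<\|z-w\|\le1$. Dividing by
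$\|z-w\|+\|z-o\|\le2$, we get
\begin{equation}\label{eq:gap}
  \|z-w\|-\|z-o\|\ge\frac{3\eps}{32}>104\eta .
\end{equation}

\paragraph{Flat panels endorse $o$ over $w$.}
Let $T$ be a panel that is $8\eta$-flat around $z$. If $T$ does not endorse $o$
over $w$, then there are candidates $a,b,c$ with
\[
  a\succeq_T o,\qquad b\text{ overwhelms }a,\qquad c\succeq_T b,\qquad
  w\succeq_T c .
\]
Follow the sequence $o,a,b,c,w$. By Lemma~\ref{lem:yolk} applied to $T$, each of
the three panel votes increases the distance from $z$ by at most $32\eta$.
By~\eqref{eq:density}, the at most $\delta n$ voters with $a\succ_i b$ have
$\nu$-weight at most $3^k\delta\le\frac12$. So Lemma~\ref{lem:yolk} applied to
$\nu$ gives $\|z-b\|\le\|z-a\|+8\eta$. Altogether $\|z-w\|\le\|z-o\|+104\eta$,
which contradicts~\eqref{eq:gap}.

\paragraph{Counting flat panels.}
By Lemma~\ref{lem:sample}, the panels that are $8\eta$-flat around $z$ have total
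probability at least $\frac12$ under $\nu^k$. By~\eqref{eq:density}, each single
panel has probability at most $3^{k^2}/n^k$. So the fraction of all panels that
endorse $o$ over $w$ is at least
\[
  \tfrac12\cdot3^{-k^2}>k\cdot4^{-k^2}=k\delta,
\]
where the inequality holds for all $k\ge3$. Therefore $o$ defeats $w$, a
contradiction.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:lp}}

By a theorem of Schoenberg~\cite{Sch38}, if $d$ is the $\ell_p$ distance on a
finite set and $1\le p\le2$, then the metric $\sqrt d$ embeds isometrically in a
Euclidean space. A profile consistent with $d$ is also consistent with
$\sqrt d$. Apply Theorem~\ref{thm:main} to $\sqrt d$ with slack $\eps/3$. For
every candidate $o$, a fraction $e^{-O(1/\eps^4)}$ of the voters satisfy
\[
  d(i,w)\le(1+\eps/3)^2\,d(i,o)\le(1+\eps)\,d(i,o),
\]
and none of them belongs to $A_0(o)\setminus A_\eps(w)$. \qed

\end{document}
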